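\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Acceleration without oscillations]{Fast convex optimization without oscillations via a third-order in time evolution equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Inertial methods for convex optimization are faster than the steepest descent, but they oscillate. We show that the oscillations can be removed completely by passing from order two to order three. We give a third-order evolution equation with explicit coefficients whose trajectories, started at rest, have the following properties for every convex function on a Hilbert space. The values decrease, the distance to each minimizer decreases, and the curve is self-contracted, hence of finite length in finite dimension. The values converge at the accelerated rate, and the trajectory stays uniformly close to that of the steepest descent. The same properties hold for an explicit algorithm with rate $o(1/k^2)$, also for composite nonsmooth problems. It uses one gradient per iteration and prescribed coefficients, with no function values, tests or restarts. In contrast, the usual second-order dynamics with bounded Hessian driven damping, and the usual two-step algorithms, lose their acceleration as soon as they are descent methods on quadratic functions of one variable.
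\end{abstract}

\maketitle

In what follows $\cH$ denotes a real Hilbert space, and $f:\cH\to\R$ is convex and continuously differentiable. The set $S$ of minimizers of the objective is assumed to be nonempty. The initial point is $u_0$, and $R=\dist(u_0,S)$.

\section{Introduction of the third-order dynamic (TOGES-D)}

Given a parameter $p>0$, we study the evolution equation
\begin{equation*}
{\rm (TOGES\mbox{-}D)}\qquad
\dddot u+\frac{5p+6}{t}\,\ddot u+\frac{(2p+1)(3p+4)}{t^2}\,\dot u+\nabla f\Big(u+\frac tp\,\dot u\Big)=0,
\end{equation*}
started at rest: $u(0)=u_0$, $\dot u(0)=\ddot u(0)=0$. The suffix D stands for Descent. Our starting point is the system
\begin{equation*}
{\rm (TOGES\mbox{-}V)}\qquad
\dddot u+\frac{\alpha+7}{t}\,\ddot u+\frac{5(\alpha+1)}{t^2}\,\dot u+\nabla f\Big(u+\frac t4\,\dot u\Big)=0
\end{equation*}
of Attouch, Chbani and Riahi \cite{ACR-V}, a variant of their earlier system \cite{ACR}. They proved that $f(u(t))-\min f=\cO(1/t^3)$ for $\alpha\geq3$. To attenuate the oscillations they added a Hessian driven damping, and they obtained an approximate descent property: $f(u(t))+C/t^3$ is eventually nonincreasing.

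The exponent $3$ comes from a change of time in the second-order equation of Su, Boyd and Cand\`es \cite{SBC}. No gradient algorithm can guarantee it uniformly over smooth convex functions \cite[Theorem 2.1.7]{Ne}. This leaves open what the third order can do that the second order cannot. Our answer is that it can combine acceleration with the geometry of the steepest descent
\begin{equation*}
{\rm (SD)}\qquad \dot x+\nabla f(x)=0,\qquad x(0)=u_0 .
\end{equation*}
The trajectories of (SD) do not oscillate, in three precise senses.
\begin{itemize}
\item \emph{Descent}: $f(x(t))$ is nonincreasing.
\item \emph{Fej\'er monotonicity}: $\|x(t)-z\|$ is nonincreasing for every $z\in S$.
\item \emph{Self-contractedness} \cite{DLS}: $\|x(t_2)-x(t_3)\|\leq\|x(t_1)-x(t_3)\|$ whenever $t_1\leq t_2\leq t_3$.
\end{itemize}
We will use the following theorem \cite{MP,DDDL}: \emph{the length of a self-contracted curve in $\R^n$ is at most $C_n$ times its diameter, where $C_n$ depends only on $n$.}

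We prove that the trajectories of (TOGES-D) have these three properties, for every convex $f$ and at all times. Moreover, for $p>3$,
$$
f(u(t))-\min f\leq\frac{R^2}{2\tau(t)},\qquad \sup_{t\geq0}\|u(t)-x(\tau(t))\|^2\leq\frac{3R^2}{p-3},
$$
where
\begin{equation}\label{tau}
\tau(t)=\frac{t^3}{9(2p+3)(p+2)} .
\end{equation}
In Section \ref{sec:algo} we obtain the same conclusions for an explicit algorithm, whose $k$-th iterate follows (SD) at a time of order $k^2$. Section \ref{sec:two} shows that the usual second-order methods cannot do this.

Let us describe the mechanism. With $v=u+\frac tp\dot u$, the equation (TOGES-D) is equivalent to
\begin{equation}\label{spring}
\ddot v+\frac{4p+4}{t}\,\dot v+\frac{p(2p+3)}{t^2}\,(v-u)+\frac tp\nabla f(v)=0,\qquad \dot u=\frac pt(v-u).
\end{equation}
Thus $v$ is an inertial trajectory tied by a spring to its own running average $u$. In (TOGES-V) there is no spring, and the average has no influence on $v$. For $p=4$ and $\alpha=19$ the two systems differ by a single number: the coefficient of $\dot u$ is $144/t^2$ instead of $100/t^2$.

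In the time variable $s=\frac{2}{3\sqrt p}\,t^{3/2}$, and with $q=2p/3$, the system \eqref{spring} becomes
\begin{equation}\label{spring2}
\ddot v+\frac{4q+3}{s}\,\dot v+\frac{2q(q+1)}{s^2}\,(v-u)+\nabla f(v)=0,\qquad \dot u=\frac qs(v-u).
\end{equation}
For $q=0$ this is the equation of \cite{SBC}. The variable $s$ is the one that counts gradient steps, and $\tau$ is proportional to $s^2$.

Oscillations have been addressed in several ways.
\begin{itemize}
\item The Hessian driven damping \cite{AABR,ACFR} attenuates them. With a bounded coefficient it cannot remove them and keep the acceleration (Theorem \ref{thm:two}). A coefficient growing like $t$ appears in \cite{ABN}, where (SD) is rescaled in time and then averaged. That construction corresponds to unbounded step sizes.
\item One can monitor the trajectory and intervene, by restarting \cite{OC,SBC} or by comparing function values \cite{BT2}. One can also freeze the output during longer and longer inner loops. Here there is a single loop with no test, and every iteration decreases the objective strictly until a minimizer is reached.
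\item Alternated inertia gives a descent property along every other iterate \cite{IM}, without the accelerated worst-case rate.
\end{itemize}
Self-contractedness is known for non-accelerated methods such as the proximal gradient algorithm \cite{BD}. By contrast, trajectories of the equation of \cite{SBC} can have infinite length in the plane \cite{Ryu}. We know of no earlier accelerated dynamic or single-loop accelerated algorithm that has been shown to be self-contracted.

Some of our ingredients are borrowed. The averaging and its use with convexity come from \cite{ACR-V}. A proximal term centered at a running average was used by Zhang and Luo \cite{ZL} for nonconvex problems. Our first Lyapunov function is an estimate function of Nesterov \cite{Ne} with a moving center. Its sign plays the role of the relative error criterion of Solodov and Svaiter \cite{SS}, but it is preserved by the dynamic and never has to be tested. The comparison with (SD) follows the a posteriori technique of \cite{NSV}.

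A solution of (TOGES-D) means a function of class $\cC^2$ on $[0,+\infty[$ and $\cC^3$ on $]0,+\infty[$ which satisfies the equation and the initial conditions. Existence and uniqueness are discussed in Remark \ref{rem:exist}.

\section{Convergence results}

\begin{Theorem}\label{thm:cont}
Let $u$ be a solution of {\rm (TOGES-D)}, let $x$ be the solution of {\rm (SD)}, and let $\tau$ be given by \eqref{tau}.

\smallskip
a) For every $p>0$:
\begin{itemize}
\item[$(i)$] $f(u(t))$ is nonincreasing;
\item[$(ii)$] $\|u(t)-z\|$ is nonincreasing for every $z\in S$;
\item[$(iii)$] $u$ is self-contracted. If $\cH=\R^n$, then $\int_0^{+\infty}\|\dot u\|\,dt\leq 2C_nR$.
\end{itemize}

b) If $p\geq3$:
\begin{itemize}
\item[$(iv)$] $f(u(t))-\min f\leq R^2/(2\tau(t))$ for all $t>0$, and $u(t)$ converges weakly to a point of $S$.
\end{itemize}

c) If $p>3$:
\begin{itemize}
\item[$(v)$] $f(u(t))-\min f=o(1/t^3)$;
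\item[$(vi)$] $\|u(t)-x(\tau(t))\|^2\leq 3R^2/(p-3)$ for all $t\geq0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Set $m=2p+3$ and $\kappa=p/m\in\,]0,\frac12[$. A prime denotes the derivation $\frac tm\frac d{dt}$. With
$$
d=u-v=-\frac tp\dot u,\qquad w=v',\qquad \Lambda=\frac{t^3}{pm^2},
$$
we have $\Lambda'=(1-2\kappa)\Lambda$, and \eqref{spring} reads
\begin{equation}\label{sys}
u'=-\kappa d,\qquad d'=-\kappa d-w,\qquad w'=\kappa d-(1+2\kappa)w-\Lambda\nabla f(v).
\end{equation}
The mechanical energy
$$
W=f(v)+\frac1{2\Lambda}\big(\|w\|^2+\kappa\|d\|^2\big)
$$
is nonincreasing, since \eqref{sys} gives
\begin{equation}\label{Wdiss}
2\Lambda W'=-(3+2\kappa)\|w\|^2-\kappa\|d\|^2 .
\end{equation}
All the assertions will follow from the inequality
\begin{equation}\label{EVI}
\langle\dot u(t),u(t)-z\rangle+\dot\tau(t)\big(W(t)-f(z)\big)\leq0\qquad\text{for all }t>0\text{ and all }z\in\cH .
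\end{equation}
It is essential that $z$ is an arbitrary point, and not only a minimizer. We prove \eqref{EVI} in two steps.

\smallskip
\emph{Step 1.} Fix $z\in\cH$ and put $e=v-z$, so that $u-z=e+d$. Define
$$
E=2\Lambda\big(f(v)-f(z)\big)+\|e+w\|^2-\|e+d\|^2+\kappa\|d\|^2 .
$$
By \eqref{sys},
\begin{align*}
E'={}&2(1-2\kappa)\Lambda\big(f(v)-f(z)\big)+2\Lambda\langle\nabla f(v),w\rangle
+2\langle e+w,\kappa d-2\kappa w-\Lambda\nabla f(v)\rangle\\
&+2\kappa\langle e+d,d\rangle-2\kappa\langle d,\kappa d+w\rangle .
\end{align*}
When we add $2\kappa E$, the terms in $\langle e,d\rangle$, $\langle e,w\rangle$, $\langle d,w\rangle$ and $\|d\|^2$ cancel. By convexity of $f$,
$$
E'+2\kappa E=2\Lambda\big(f(v)-f(z)-\langle\nabla f(v),v-z\rangle\big)-2\kappa\|w\|^2\leq0 .
$$
So $t^{2p}E$ is nonincreasing. It tends to $0$ as $t\to0$, hence $E\leq0$.

\smallskip
\emph{Step 2.} Define
$$
G=2\Lambda\big(W-f(z)\big)-2(2-\kappa)\langle d,u-z\rangle+\kappa\|d\|^2 .
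$$
Write $\mathcal L\varphi=\varphi'+(1+\kappa)\varphi$. From \eqref{sys},
\begin{align*}
\mathcal L\big(2\Lambda(W-f(z))\big)&=2(2-\kappa)\Lambda\big(W-f(z)\big)+2\Lambda W',\\
\mathcal L\langle d,u-z\rangle&=\langle d-w,u-z\rangle-\kappa\|d\|^2,\\
\mathcal L\|d\|^2&=(1-\kappa)\|d\|^2-2\langle d,w\rangle .
\end{align*}
Since $e+w=(u-z)-(d-w)$, we can rewrite $E$ as
$$
E=2\Lambda\big(W-f(z)\big)-2\langle d-w,u-z\rangle+\|d\|^2-2\langle d,w\rangle .
$$
Together with \eqref{Wdiss}, these identities give
$$
\mathcal LG=(2-\kappa)E-(3+2\kappa)\|w\|^2+4(1-\kappa)\langle d,w\rangle-(1-\kappa)(2-3\kappa)\|d\|^2 .
$$
The quadratic form in $(d,w)$ is nonpositive, because
$$
(3+2\kappa)(2-3\kappa)-4(1-\kappa)=(1-2\kappa)(2+3\kappa)\geq0 .
$$
By Step 1, $\mathcal LG\leq0$, which means that $t^{3p+3}G$ is nonincreasing. This function tends to $0$ as $t\to0$, so $G\leq0$. Since $d=-\frac tp\dot u$ and $\frac{p\Lambda}{(2-\kappa)t}=\dot\tau$, we obtain \eqref{EVI}.

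\smallskip
\emph{Proof of a).} The choice $z=u(t)$ in \eqref{EVI} gives $W\leq f(u)$. By convexity,
\begin{equation}\label{desc}
\frac tp\,\frac d{dt}f(u)=\langle\nabla f(u),v-u\rangle\leq f(v)-f(u)\leq W-f(u)\leq0 .
\end{equation}
This is $(i)$. The choice $z\in S$ gives $(ii)$, since $W\geq\min f$. It also gives
\begin{equation}\label{intW}
\int_0^{+\infty}\dot\tau\,(W-\min f)\,dt\leq\frac{R^2}2 .
\end{equation}

Now let $0<t\leq s$. Since $f(v(s))\leq W(s)\leq W(t)$, the choice $z=v(s)$ shows that $v(s)$ belongs to the closed convex set
$$
\Pi_t=\{z\in\cH:\ \langle\dot u(t),u(t)-z\rangle\leq0\}.
$$
For $T\geq t$, integration of $\frac d{ds}(s^pu)=ps^{p-1}v$ gives
$$
u(T)=\Big(\frac tT\Big)^pu(t)+\int_t^T\frac{ps^{p-1}}{T^p}\,v(s)\,ds .
$$
This is a barycenter of points of $\Pi_t$, so $u(T)\in\Pi_t$. Therefore $t\mapsto\|u(t)-u(T)\|$ is nonincreasing on $[0,T]$, and $u$ is self-contracted. Its diameter is at most $2R$ by $(ii)$. This proves $(iii)$.

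\smallskip
\emph{Proof of b).} Set $F=f(u)-\min f$, and let $z$ be the projection of $u_0$ on $S$. Since $\tau=\frac t3\dot\tau$, the inequalities \eqref{EVI} and \eqref{desc} give
\begin{equation}\label{lyapSD}
\frac d{dt}\Big(\tau F+\frac12\|u-z\|^2\Big)\leq-\frac{p-3}3\,\dot\tau\,\big(f(u)-W\big)\leq0 .
\end{equation}
Hence $\tau F\leq R^2/2$. In particular the weak cluster points of $u(t)$ belong to $S$. With $(ii)$, Opial's lemma gives the weak convergence.

\smallskip
\emph{Proof of c).} Integration of \eqref{lyapSD} gives
\begin{equation}\label{defect}
\int_0^{+\infty}\dot\tau\,\big(f(u)-W\big)\,dt\leq\frac{3R^2}{2(p-3)} .
\end{equation}
With \eqref{intW}, we get $\int_0^{+\infty}\dot\tau F\,dt<+\infty$. Since $F$ is nonincreasing, $\tau F\to0$, which is $(v)$.

Finally, put $\xi(t)=x(\tau(t))$. Convexity gives $\langle\dot\xi,\xi-u\rangle\leq\dot\tau\,(f(u)-f(\xi))$. Adding \eqref{EVI} with $z=\xi(t)$, we find
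$$
\frac12\frac d{dt}\|u-\xi\|^2\leq\dot\tau\,\big(f(u)-W\big),
$$
and $(vi)$ follows from \eqref{defect}.
\end{proof}

\begin{remark}\label{rem:exist}
If $\nabla f$ is Lipschitz continuous on bounded sets, there is a unique solution. Indeed, with $\mathsf D=t\frac d{dt}$ the equation reads $(\mathsf D+2p)(\mathsf D+3p+3)\mathsf Du=-t^3\nabla f(v)$. For a start at rest this is equivalent to
$$
t\dot u(t)=-\frac1{p+3}\int_0^t\Big[\Big(\frac st\Big)^{2p}-\Big(\frac st\Big)^{3p+3}\Big]s^2\,\nabla f(v(s))\,ds .
$$
So $v=u+\frac tp\dot u$ is the fixed point of a map which, on a ball of $\cC([0,T],\cH)$ centered at $u_0$, has Lipschitz constant $\cO(T^3)$. This gives a unique local solution. By $(ii)$ and \eqref{Wdiss}, $(u,d,w)$ stays bounded on bounded time intervals, so the solution is global.
\end{remark}

\begin{remark}
Averaging alone is not enough. Consider (TOGES-V), with any $\alpha\geq3$, started at rest from $u_0=1$, for $f(x)=\frac12x_+^2+\frac\delta2x_-^2$ on $\R$. Here $v=u+\frac t4\dot u$ solves $\ddot v+\frac{\alpha+1}t\dot v+\frac t4f'(v)=0$. For $\delta=0$, $v$ solves a Bessel-type equation until it reaches $0$ with a negative velocity, and it keeps decreasing afterwards. So its average $u$ becomes negative in finite time. By continuous dependence this remains true for small $\delta>0$. Then $u$ passes through the unique minimizer and leaves it, so $(i)$ and $(ii)$ both fail.
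\end{remark}

\section{The explicit algorithm and the nonsmooth case}\label{sec:algo}

In this section and the next one we minimize $\Phi=f+g$. We assume that $\nabla f$ is $L$-Lipschitz continuous, that $g:\cH\to\R\cup\{+\infty\}$ is convex, proper and lower semicontinuous, and that $u_0\in\dom g$. Now $S=\argmin\Phi$, and $x$ is the solution of $\dot x+\partial\Phi(x)\ni0$, $x(0)=u_0$. It is absolutely continuous on bounded intervals \cite[Theorem 3.6]{Br}.

\subsection{The algorithm}
Fix $0<h\leq1/L$, a number $0<\sigma_1\leq\frac14$, and a sequence $\eps_k\in[0,\frac1{20}]$. For $k\geq1$, define $s_k>0$, $t_k$ and $\sigma_{k+1}$ by
$$
s_k(s_k+1)=\sigma_k,\qquad t_k=s_k+1,\qquad \sigma_{k+1}=\sigma_k\Big(1+\frac{\eps_k}{s_k+3/4}\Big).
$$
The coefficients of inertia, of the spring, and of averaging are
$$
\alpha_k=\frac{s_ks_{k+1}}{t_k^2},\qquad \omega_k=\frac3{4\sigma_k},\qquad \eta_k=\frac{1/4-\eps_k}{t_k}.
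$$
Start from $y_0=v_0=\prox_{h\sigma_1g}(u_0-h\sigma_1\nabla f(u_0))$, and for $k\geq1$ set
\begin{equation}\label{algo}
\left\{
\begin{aligned}
v_k&=\prox_{\frac h{1+\omega_k}g}\Big(\frac{y_{k-1}-h\nabla f(y_{k-1})+\omega_ku_{k-1}}{1+\omega_k}\Big),\\
y_k&=v_k+\alpha_k(v_k-v_{k-1}),\\
u_k&=u_{k-1}+\eta_k(v_k-u_{k-1}).
\end{aligned}
\right.
\end{equation}
This is an iteration of FISTA type \cite{BT1}, with a spring attached to its running average. For constant $\eps_k>0$, the numbers $1-\alpha_k$, $\omega_k$, $\eta_k$ are of order $1/k$, $1/k^2$, $1/k$. So \eqref{algo} discretizes a system of the form \eqref{spring2}, with constants chosen to leave room for the discretization error.

The role of $\tau$ is played by $\tau_k=\theta_1+\dots+\theta_k$, where $\rho_0=1$ and
\begin{equation}\label{rho}
\rho_k=\frac{(s_k+3/4)(s_k^2\rho_{k-1}+t_k)}{t_k(\sigma_k+3/4)},\qquad
\theta_k=h\sigma_{k+1}\rho_k\,\frac{\eta_k}{1-\eta_k}.
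\end{equation}
These numbers do not depend on $\Phi$, and the algorithm does not use them.

\begin{Theorem}\label{thm:disc}
Let $(u_k)$ be generated by \eqref{algo}.

\smallskip
a) For every choice of the parameters:
\begin{itemize}
\item[$(i)$] $\Phi(u_k)\leq\Phi(u_{k-1})$, with strict inequality unless $u_{k-1}\in S$;
\item[$(ii)$] $\|u_k-z\|\leq\|u_{k-1}-z\|$ for every $z\in S$;
\item[$(iii)$] the polygonal curve through $u_0,u_1,u_2,\dots$ is self-contracted. If $\cH=\R^n$, then $\sum_k\|u_k-u_{k-1}\|\leq2C_nR$.
\end{itemize}

b) Take $\sigma_1=\eps_k=\eps\in\,]0,\frac1{20}]$ for all $k$. Set $k_0=\lceil\frac2\eps\ln\frac1\eps\rceil$ and $M=R^2+h(\Phi(u_0)-\min\Phi)$. Then
$$
\tau_k\geq\frac{\eps h}{100}(k-k_0)^2\qquad\text{for }k\geq k_0,
$$
and:
\begin{itemize}
\item[$(iv)$] $\Phi(u_k)-\min\Phi\leq M/\tau_k$, and $u_k$ converges weakly to a point of $S$;
\item[$(v)$] $\Phi(u_k)-\min\Phi=o(1/k^2)$;
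\item[$(vi)$] $\|u_k-x(\tau_k)\|^2\leq16\,\eps M$ for all $k$.
\end{itemize}
\end{Theorem}

When $g=0$ we have $M\leq\frac32R^2$.

\subsection{Lyapunov analysis}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Set $d_k=u_k-v_k$ and
$$
W_k=\Phi(v_k)+\frac1{2h}\big(\|y_k-v_k\|^2+\omega_{k+1}\|d_k\|^2\big).
$$
We will show that $W_k$ is nonincreasing, and that
\begin{equation}\label{DEVI}
\langle u_k-u_{k-1},u_k-z\rangle+\theta_k\big(W_k-\Phi(z)\big)\leq0\qquad\text{for all }k\geq1,\ z\in\dom g .
\end{equation}
For a given $k\geq1$ we drop the index in $s_k,t_k,\alpha_k,\eta_k$, and we write
$$
D=u_{k-1}-v_k,\qquad \Delta=v_k-v_{k-1},\qquad \nu=t\omega_k=\frac3{4s},\qquad c=\frac{\sigma_{k+1}}{t^2}.
$$
Thus $d_{k-1}=D+\Delta$ and $d_k=(1-\eta)D$.

\smallskip
\emph{Step 1: the coefficients.} By definition,
\begin{equation}\label{c1}
(1-\eta)t=s+\tfrac34+\eps_k=\frac{\sigma_{k+1}}{\sigma_k}\big(s+\tfrac34\big).
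\end{equation}
It follows that
\begin{equation}\label{c2}
c(1+\nu)=1-\eta,\qquad \frac{(1-\eta)^2}c=(1-\eta)(1+\nu)\geq\frac{(s+3/4)^2}{st}\geq1 .
\end{equation}
In particular $c\leq1$. Next, $(s_{k+1}-s)(2s+1)\leq\sigma_{k+1}-\sigma_k\leq\eps_k(s+\frac12)$, so
\begin{equation}\label{c3}
s\leq s_{k+1}\leq s+\tfrac1{40},\qquad 0<\alpha<1 .
\end{equation}
The denominator of $\rho_k$ in \eqref{rho} is $s^3+2s^2+\frac74s+\frac34$. The numerator increases with $\rho_{k-1}$. It equals $s^3+\frac74s^2+\frac74s+\frac34$ for $\rho_{k-1}=1$, and $\frac45s^3+\frac85s^2+\frac74s+\frac34$ for $\rho_{k-1}=\frac45$. By induction,
\begin{equation}\label{c4}
\tfrac45\leq\rho_k\leq1 .
\end{equation}

\smallskip
\emph{Step 2: the energy.} Convexity and the descent lemma give, for all $y,v,\xi\in\cH$ and $\zeta\in\nabla f(y)+\partial g(v)$,
\begin{equation}\label{fb}
\Phi(v)-\Phi(\xi)\leq\langle\zeta,v-\xi\rangle+\frac L2\|v-y\|^2 .
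\end{equation}
By \eqref{algo}, we may take $y=y_{k-1}$, $v=v_k$ and $h\zeta=y_{k-1}-v_k+\omega_kD$. Since $hL\leq1$,
\begin{equation}\label{basic}
2h\big(\Phi(v_k)-\Phi(\xi)\big)\leq\|y_{k-1}-\xi\|^2-\|v_k-\xi\|^2+2\omega_k\langle D,v_k-\xi\rangle .
\end{equation}
Take $\xi=v_{k-1}$. Using $2\langle D,\Delta\rangle\leq\|d_{k-1}\|^2-\|D\|^2$ and $\omega_{k+1}\|d_k\|^2\leq\omega_k\|D\|^2$, we obtain
\begin{equation}\label{Ddiss}
2h(W_{k-1}-W_k)\geq(1-\alpha^2)\|\Delta\|^2\geq0 .
\end{equation}

\smallskip
\emph{Step 3: the first inequality.} Fix $z\in\dom g$, and for $k\geq0$ define
$$
E_k=2h\sigma_{k+1}\big(\Phi(v_k)-\Phi(z)\big)+\|v_k+t_{k+1}(y_k-v_k)-z\|^2-\|u_k-z\|^2+\tfrac34\|d_k\|^2 .
$$
Inequality \eqref{fb} with $y=u_0$, $v=v_0$, $h\sigma_1\zeta=d_0$ and $\xi=z$ gives
$$
E_0\leq\big(Lh\sigma_1-\tfrac14\big)\|d_0\|^2\leq0 .
$$
Let $k\geq1$ and $e=v_k-z$. Take $\xi=(sv_{k-1}+z)/t$ in \eqref{basic}, multiply by $t^2$, and use the convexity of $\Phi$. Since $t(v_k-\xi)=e+s\Delta$, we get
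$$
2ht^2\big(\Phi(v_k)-\Phi(z)\big)+\|e+s\Delta\|^2-2\nu\langle D,e+s\Delta\rangle
\leq E_{k-1}+\|e+D\|^2-\tfrac34\|D+\Delta\|^2 .
$$
As $\nu s=\frac34$, this says that $X_k\leq E_{k-1}$, where
$$
X_k=2ht^2\big(\Phi(v_k)-\Phi(z)\big)-2\langle(1+\nu)D-s\Delta,e\rangle+\big(s^2+\tfrac34\big)\|\Delta\|^2-\tfrac14\|D\|^2 .
$$
On the other hand $t_{k+1}(y_k-v_k)=cs\Delta$, so
$$
E_k=2hct^2\big(\Phi(v_k)-\Phi(z)\big)-2\langle(1-\eta)D-cs\Delta,e\rangle+c^2s^2\|\Delta\|^2-\tfrac14(1-\eta)^2\|D\|^2 .
$$
By \eqref{c2}, $E_k\leq cX_k$. By induction, $X_k\leq0$ and $E_k\leq0$ for all $k\geq1$.

\smallskip
\emph{Step 4: the second inequality.} We prove by induction that
\begin{equation}\label{ind}
\langle d_k,u_k-z\rangle\geq h\sigma_{k+1}\rho_k\big(W_k-\Phi(z)\big).
\end{equation}
For $k=0$, this follows from $E_0\leq0$ and $2\langle d_0,u_0-z\rangle\geq\|u_0-z\|^2-\|v_0-z\|^2$.

Let $k\geq1$. We have
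$$
(1+\nu)D-s\Delta=(t+\nu)D-sd_{k-1},\qquad e=(u_k-z)-(1-\eta)D=(u_{k-1}-z)-D .
$$
So the inequality $X_k\leq0$ can be written
\begin{align*}
2(t+\nu)\langle D,u_k-z\rangle\geq{}&2s\langle d_{k-1},u_{k-1}-z\rangle+2ht^2\big(\Phi(v_k)-\Phi(z)\big)+\big(s^2+\tfrac34\big)\|\Delta\|^2\\
&-2s\langle D,\Delta\rangle+\big(2(t+\nu)(1-\eta)-2s-\tfrac14\big)\|D\|^2 .
\end{align*}
By the induction hypothesis and \eqref{Ddiss}, the first term on the right is at least
$$
2hs^2t\rho_{k-1}\big(W_k-\Phi(z)\big)+s^2t\rho_{k-1}(1-\alpha^2)\|\Delta\|^2 .
$$
By \eqref{c2}, the second term equals
$$
2ht^2\big(W_k-\Phi(z)\big)-t^2\alpha^2\|\Delta\|^2-\tfrac34(1-\eta)(1+\nu)\|D\|^2 .
$$
Put $a=s/t$ and $b=s_{k+1}/t$, so that $\alpha=ab$ and $a\leq b<1$. We have shown that
\begin{equation}\label{PQ}
\begin{aligned}
2(t+\nu)\langle D,u_k-z\rangle\geq{}&2ht(s^2\rho_{k-1}+t)\big(W_k-\Phi(z)\big)\\
&+P\|s\Delta\|^2-2\langle D,s\Delta\rangle+Q\|D\|^2,
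\end{aligned}
\end{equation}
where
$$
P=\frac3{4s^2}+1-b^2+\rho_{k-1}t(1-a^2b^2),\qquad
Q=(1-\eta)\big(2t-\tfrac34+\tfrac54\nu\big)-2s-\tfrac14 .
$$

By \eqref{c1}, $Q\geq2(s+\frac34)-\frac34-2s-\frac14=\frac12$. We claim that $P\geq2$. If $s\leq\frac35$, the first term of $P$ is enough. If $s\geq\frac35$, then $a\geq\frac38$ and $\frac45(1+a)\geq\frac{11}{10}$. Note that $t(1-a^2)=1+a$, and that $1-b^2\geq\frac{39}{40}(1-a^2)$ by \eqref{c3}. With \eqref{c4},
\begin{align*}
P&\geq\tfrac45(1+a)+(1-b^2)\big(1+\tfrac45ta^2\big)\\
&\geq\tfrac{11}{10}+\tfrac{39}{40}\big(1-a^2+\tfrac45(1+a)a^2\big)\geq\tfrac{11}{10}+\tfrac{39}{40}>2 .
\end{align*}
Hence $PQ\geq1$, and the last line of \eqref{PQ} is nonnegative. Multiplying by $\frac{1-\eta}{2(t+\nu)}$ and using \eqref{c1} and \eqref{rho}, we obtain \eqref{ind}. Since $u_{k-1}-u_k=\frac\eta{1-\eta}d_k$, inequality \eqref{DEVI} follows.

\smallskip
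\emph{Proof of a).} The point $u_k$ is a convex combination of $u_0,v_1,\dots,v_k$, so it belongs to $\dom g$. The choice $z=u_k$ in \eqref{DEVI} gives $\Phi(v_k)\leq W_k\leq\Phi(u_k)$. By convexity,
\begin{equation}\label{jensen}
\Phi(u_k)\leq(1-\eta)\Phi(u_{k-1})+\eta\,\Phi(v_k)\leq(1-\eta)\Phi(u_{k-1})+\eta W_k .
\end{equation}
Hence $\Phi(u_k)\leq\Phi(u_{k-1})$. In case of equality, $\Phi(v_k)=W_k=\Phi(u_k)$, so $d_k=0$ and $u_k=u_{k-1}$. Then \eqref{DEVI} shows that this point is a minimizer. This proves $(i)$.

For $z\in S$, \eqref{DEVI} gives
\begin{equation}\label{fejer}
\|u_k-z\|^2+2\theta_k(W_k-\min\Phi)\leq\|u_{k-1}-z\|^2,
\end{equation}
which contains $(ii)$.

For $j\geq k$ we have $\Phi(v_j)\leq W_j\leq W_k$. By \eqref{DEVI}, the convex set $\{z:\langle u_k-u_{k-1},u_k-z\rangle\leq0\}$ contains all these $v_j$. It also contains $u_k$, and therefore the whole polygonal curve after $u_k$. The distance to any point of this set is nonincreasing along the segment from $u_{k-1}$ to $u_k$. So the curve is self-contracted. Its diameter is at most $2R$ by $(ii)$, and $(iii)$ follows.

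\smallskip
\emph{Proof of b).} By \eqref{c1}, \eqref{c4} and $\frac14-\eps\geq\frac15$,
\begin{equation}\label{incr}
h(\sigma_{k+1}-\sigma_k)=\frac{\eps h\sigma_{k+1}}{(1-\eta)t}=\frac{\eps\,\theta_k}{(1/4-\eps)\rho_k}\leq\frac{25}4\,\eps\,\theta_k .
\end{equation}
Since $(s+\frac34)^2\leq\frac32\sigma_k+\frac9{16}$, we also have
\begin{equation}\label{sbound}
s+\tfrac34\leq\tfrac32\max\{1,\sqrt{\sigma_k}\}.
\end{equation}
As long as $\sigma_k\leq1$, it follows that $\sigma_{k+1}\geq(1+\frac23\eps)\sigma_k\geq \exp(\eps/2)\,\sigma_k$. So $\sigma_{k_0+1}\geq1$. Once $\sigma_k\geq1$, we get $\sigma_{k+1}\geq\sigma_k+\frac23\eps\sqrt{\sigma_k}\geq(\sqrt{\sigma_k}+\frac\eps4)^2$. Thus
\begin{equation}\label{growth}
\sqrt{\sigma_{k+1}}\geq1+\frac\eps4(k-k_0)\qquad\text{for }k\geq k_0 .
\end{equation}
Summing \eqref{incr} gives $\tau_k\geq\frac{4h}{25\eps}(\sigma_{k+1}-\sigma_1)$, and the lower bound on $\tau_k$ follows.

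Set $F_k=\Phi(u_k)-\min\Phi$ and $\Sigma_k=\sum_{j=1}^k\theta_j(\Phi(u_{j-1})-W_j)$. By \eqref{fejer},
\begin{equation}\label{sumF}
\sum_{j=1}^k\theta_jF_{j-1}\leq\Sigma_k+\frac{R^2}2 .
\end{equation}
By \eqref{jensen}, $\eta_j(\Phi(u_{j-1})-W_j)\leq F_{j-1}-F_j$. Moreover $\theta_j/\eta_j\leq\frac43h\sigma_{j+1}$. Summation by parts, followed by \eqref{incr} and \eqref{sumF}, gives
\begin{align*}
\Sigma_k&\leq\frac43h\sum_{j=1}^k\sigma_{j+1}(F_{j-1}-F_j)
\leq\frac43h\Big(\sigma_1F_0+\sum_{j=1}^k(\sigma_{j+1}-\sigma_j)F_{j-1}\Big)\\
&\leq\frac43\eps hF_0+\frac{25}3\eps\Big(\Sigma_k+\frac{R^2}2\Big).
\end{align*}
Since $\frac{25}3\eps\leq\frac5{12}$, we conclude that $\Sigma_k\leq8\eps M$. By \eqref{sumF}, $\sum_j\theta_jF_{j-1}\leq M$. As $F_k$ is nonincreasing and $\tau_k\to+\infty$, we obtain $\tau_kF_k\leq M$ and $\tau_kF_k\to0$. Together with Opial's lemma, this proves $(iv)$ and $(v)$.

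Let $U$ be the piecewise affine curve with $U(0)=u_0$ and $U(\tau_j)=u_j$. On its $j$-th piece, $\dot U=(u_j-u_{j-1})/\theta_j$ and $\langle\dot U,U-u_j\rangle\leq0$. So \eqref{DEVI} gives $\langle\dot U,U-x\rangle\leq\Phi(x)-W_j$ there. Almost everywhere on this piece, we also have
$$
\langle\dot x,x-U\rangle\leq\Phi(U)-\Phi(x)\leq\Phi(u_{j-1})-\Phi(x).
$$
Adding and integrating, we find $\frac12\|u_k-x(\tau_k)\|^2\leq\Sigma_k\leq8\eps M$. This is $(vi)$.
\end{proof}

\section{The quadratic growth case}

Part a) of Theorem \ref{thm:disc} allows any sequence $\eps_k$. In particular we may stop the growth of $\sigma_k$ at any time, after which the algorithm is autonomous. This gives the accelerated linear rate, still without oscillations. It applies to strongly convex functions, but it does not require a unique minimizer.

\begin{Theorem}
Suppose that $\Phi-\min\Phi\geq\frac\mu2\dist(\cdot,S)^2$, with $0<\mu h\leq1$. Take $\sigma_1=\frac1{20}$. Take $\eps_k=\frac1{20}$ as long as $\sigma_k<1/(\mu h)$, and $\eps_k=0$ afterwards. Then $(i)$--$(iii)$ of Theorem \ref{thm:disc} hold, and $u_k$ converges strongly to some $u_\infty\in S$. Moreover, for all $k\geq42+80/\sqrt{\mu h}$,
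$$
\dist(u_k,S)^2\leq\Big(1+\frac{\sqrt{\mu h}}{21}\Big)^{-1}\dist(u_{k-1},S)^2,\qquad \|u_k-u_\infty\|\leq2\dist(u_k,S).
$$
\end{Theorem}

\begin{proof}
Estimate \eqref{growth}, with $k_0=120$, holds until the switch. So for the indicated values of $k$ we have $\eps_k=0$, and $\sigma_k=\sigma$ is constant. One step multiplies $\sigma_k$ by at most $\frac{16}{15}$, hence $1\leq\mu h\sigma\leq\frac{16}{15}$. In particular $\mu\geq\frac3{4h\sigma}$, and
$$
W_k-\min\Phi\geq\frac3{8h\sigma}\big(\dist(v_k,S)^2+\|u_k-v_k\|^2\big)\geq\frac3{16h\sigma}\dist(u_k,S)^2 .
$$
By \eqref{c4} and \eqref{sbound}, $\theta_k=h\sigma\rho_k/(4s_k+3)\geq\frac2{15}h\sqrt\sigma$. Apply \eqref{fejer} with $z$ the projection of $u_{k-1}$ on $S$:
$$
\Big(1+\frac1{20\sqrt\sigma}\Big)\dist(u_k,S)^2\leq\dist(u_{k-1},S)^2 .
$$
This gives the first estimate. By Fej\'er monotonicity, $\|u_j-u_k\|\leq2\dist(u_k,S)$ for $j\geq k$. So $(u_k)$ is a Cauchy sequence, and the second estimate follows.
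\end{proof}

\section{Comparison with second-order dynamics}\label{sec:two}

We test the usual second-order methods on the functions $f_\lambda(x)=\frac\lambda2x^2$, $x\in\R$, for which descent and Fej\'er monotonicity are the same property. In continuous time, consider
\begin{equation}\label{din}
\ddot x+\gamma(t)\dot x+\beta(t)\nabla^2f(x)\dot x+\nabla f(x)=0,\qquad x(t_0)=1,\quad\dot x(t_0)=0 .
\end{equation}
Here $\gamma$ and $\beta$ are continuous on $]t_0,+\infty[$, with $\gamma\geq0$ and $0\leq\beta\leq\bar\beta$, and $x$ is of class $\cC^1$ up to $t_0$. On quadratic functions, this also covers the implicit Hessian damping $\nabla f(x+\beta\dot x)$. In discrete time, consider
\begin{equation}\label{twostep}
x_{k+1}=x_k+a_k(x_k-x_{k-1})-h\nabla f\big(x_k+b_k(x_k-x_{k-1})\big),\qquad x_{-1}=x_0=1,
\end{equation}
with arbitrary prescribed $a_k,b_k\in[0,1]$. This includes the heavy ball method, Nesterov's method, alternated inertia and scheduled restarts.

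\begin{Theorem}\label{thm:two}
a) Suppose that $f_\lambda(x(t))$ is nonincreasing along \eqref{din} for every $\lambda>0$. Then $\bar\beta>0$, and for all $t>t_0$,
$$
\sup_{\lambda>0}f_\lambda(x(t))\geq\frac1{2592\,\bar\beta\,(t-t_0)} .
$$

b) Suppose that $f_\lambda(x_k)$ is nonincreasing along \eqref{twostep} for every $0<\lambda\leq1/h$. Then for all $k\geq1$,
$$
\sup_{0<\lambda\leq1/h}f_\lambda(x_k)\geq\frac1{960\,hk} .
$$
\end{Theorem}

\begin{proof}
a) The function $x$ cannot vanish, for at a zero we would have $\dot x\neq0$, and $|x|$ would then increase. So $0<x\leq1$. The equation reads
$$
\frac d{dt}(N\dot x)+\lambda Nx=0,\qquad N=\exp\int(\gamma+\lambda\beta).
$$
Take $\ell>0$ with $\ell\geq81\bar\beta$, and suppose that $\int_I\gamma\leq1$ on some interval $I$ of length $\ell$. For $\lambda=81/\ell^2$ we get $\sup_IN\leq e^2\inf_IN$. Since $\pi e/\sqrt\lambda<\ell$, the Sturm--Picone comparison theorem gives a zero of $x$ in $I$, a contradiction.

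Thus $\int_I\gamma>1$ on every interval of length $\ell$. This cannot hold for arbitrarily small $\ell$, so $\bar\beta>0$, and we take $\ell=81\bar\beta$. For every $\lambda>0$,
$$
|\dot x(t)|\leq\lambda\int_{t_0}^t\exp\Big(-\int_s^t\gamma\Big)ds\leq\frac{\lambda\ell}{1-e^{-1}}\leq2\lambda\ell .
$$
Given $t$, the choice $\lambda=1/(4\ell(t-t_0))$ gives $x(t)\geq\frac12$, and so $f_\lambda(x(t))\geq\lambda/8$.

b) With $\delta=h\lambda$ and $m_k=a_k-\delta b_k$, the iteration reads
\begin{equation}\label{rec}
x_{k+1}-x_k=m_k(x_k-x_{k-1})-\delta x_k .
\end{equation}
Each $x_k$ is a nonzero polynomial in $\delta$. Choose $\delta\in\,]0.24,0.25[$ which is a root of none of them. The ratios $r_k=x_k/x_{k-1}$ satisfy $|r_k|\leq1$ and
$$
r_{k+1}=1+m_k-\delta-\frac{m_k}{r_k}.
$$
Suppose that $a_k\geq0.9$, so that $0.65\leq m_k\leq1$. Then $r_k>0$, since otherwise $r_{k+1}>1$. As $r_k+m_k/r_k\geq2\sqrt{m_k}$, we get
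$$
r_{k+1}-r_k\leq(1-\sqrt{m_k})^2-\delta<-0.2 .
$$
This cannot happen for six consecutive indices. Hence, among any six consecutive coefficients $a_k$, one is smaller than $0.9$.

Now take any $\delta\leq0.9$. Since $|m_j|\leq\max\{a_j,\delta\}$ and $|x_j|\leq1$, \eqref{rec} gives
$$
|x_{j+1}-x_j|\leq\delta\sum_{i\geq0}0.9^{\lfloor i/6\rfloor}=60\,\delta\qquad\text{for all }j .
$$
Given $k$, the choice $\delta=1/(120k)$ gives $x_k\geq\frac12$, and so $f_\lambda(x_k)\geq\delta/(8h)$.
\end{proof}

\section{Conclusion, perspectives}

For the second-order methods \eqref{din} and \eqref{twostep}, acceleration and descent exclude each other. At the third order they are compatible, for every convex function, both in continuous time and for an explicit algorithm. The reason is inequality \eqref{EVI}. It is the variational inequality of the steepest descent, with the mechanical energy $W$ in place of $f(u)$ and with a faster clock. No monotonicity is claimed for the auxiliary points at which the gradient is evaluated.

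There is a price in the constants. In the time scale of \eqref{spring2}, the bound of Theorem \ref{thm:cont} for $p=3$ is $30R^2/s^2$, against $2R^2/s^2$ in \cite{SBC}. The constants of Theorem \ref{thm:disc} are considerably larger, since we chose the parameters to keep the verification short. We do not know the best constant compatible with descent, nor the exact set of coefficients for which a third-order equation of this type is a descent dynamic.

\end{document}
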